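# Sharp Width Bounds for Parametric Koopman Decompositions under a Generic Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric Koopman model advances a dictionary by a matrix $K(u)=\sum_{j=1}^M h_j(u)K_j$. We determine how the number $M$ of parameter features must grow with the number of observables. We consider smooth families of diffeomorphisms of $\mathbb R^n$ with $p$ parameters, under a rank condition that is open and dense among analytic families. The task is to predict $N$ orthonormal observables on a compact set with nonempty interior, one step ahead, with a fixed relative mean-square error under uniform sampling. When the observables, dictionary and features are all chosen optimally, the required $M$ has order exactly $N^{\min(p,2n)/n}$. With full polynomial features the order is $N^{p/n}$, so learning the features improves the exponent precisely when $p>2n$. For the three-parameter Duffing oscillator away from the origin, the exponent is $3/2$ at every sampling time.

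**Keywords.** Koopman operator, parametric dynamics, dictionary learning, lower bounds, oscillatory integrals

**MSC codes.** 47N70, 37N35, 41A46, 42B20

## 1. Introduction

Koopman methods describe a nonlinear system through the linear evolution of its observables. When the system depends on a parameter or control $u$, a finite model needs two ingredients: a dictionary $\Psi$ of functions of the state, and functions of $u$ from which the evolution matrix $K(u)$ is assembled. We call the number of the latter the *width*. Bilinear models use the constant and the coordinates of $u$ [3]. Williams et al. [2] use a prescribed basis, and Haseli and Cortés [4] study general input-state separable forms.

Guo, Korda, Kevrekidis and Li [1] learn both ingredients with neural networks. In their method, PK-NN, the width is one plus the size of the last hidden layer of the network for $K$. They prove that some finite dictionary and some continuous $K$ approximate the one-step evolution of given bounded continuous observables. They also report that learned features outperform polynomials when the parameter dimension increases. Their existence theorem gives no estimate of the width.

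Here we determine the order of the width. Let $n$ be the state dimension, $p$ the parameter dimension, and
$$r=\min(p,2n).$$
For smooth invertible dynamics satisfying a rank condition, we prove that $M$ features can explain a fixed fraction of the one-step mean square of at most $O(M^{n/r})$ orthonormal observables on a compact set. The observables and features may be arbitrary square-integrable functions, and the dictionary may have any size. A matching construction shows that the exponent is optimal for every $n$ and $p$.

Recent limitation results address other questions. Exact linear embeddings are studied in [5, 6], and Katayama and Susuki [7] show that an exact bilinear embedding requires a finite-dimensional Lie algebra. Krishnan and Deka [8] exhibit a gap between shared and parameter-conditioned dictionaries of a given dimension. The scaling laws of [9] concern the latent dimension and the amount of data. To our knowledge, no sharp bound on the width was known for approximate models with freely chosen dictionaries.

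Section 2 introduces the models and the rank condition. Section 3 states the bounds and their consequences, and Section 4 treats the Duffing oscillator. The proofs are in the appendices.

## 2. Parametric Koopman models and their width

### 2.1. Parametric dynamical systems

Let $U\subset\mathbb R^p$ be a compact box with nonempty interior, equipped with the uniform probability measure $du$. Throughout, $f:\mathbb R^n\times U\to\mathbb R^n$ is smooth and each $f_u=f(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$. The main examples are sampled flows of complete vector fields.

Fix a compact set $Y\subset\mathbb R^n$. Observables belong to $L^2(Y)$, with Lebesgue measure, and are extended by zero. For $g=(g_1,\dots,g_N)^T$, let
$$\Gamma=\int_Y gg^T\,dy$$
be the Gram matrix. We call $g$ *whitened* if $\Gamma=I$.

Initial states range over a measurable set $X\subset\mathbb R^n$. If $f_u(X)\subset Y$ for all $u$, the extension by zero plays no role.

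### 2.2. Models and losses

A *model of width $M\ge1$* consists of a dictionary $\Psi\in L^2(X)^{N_\psi}$, a readout matrix $B$, and
$$K(u)=\sum_{j=1}^M h_j(u)K_j,\qquad h_j\in L^2(U).$$
A bilinear model has width $p+1$. A *polynomial model of degree $q$* uses all monomials of total degree at most $q$ and has width $\binom{p+q}{p}$.

The loss of the model and the loss of the zero predictor are
$$L=\int_U\int_X|g(f(x,u))-BK(u)\Psi(x)|^2\,dx\,du,\qquad
L_0=\int_U\int_X|g(f(x,u))|^2\,dx\,du .$$
We call $L_0-L$ the *gain*. If $X=\mathbb R^n$, a change of variables gives
$$c\operatorname{tr}\Gamma\le L_0\le C\operatorname{tr}\Gamma. \tag{2.1}$$
Positive constants $c,C$ may depend on $f$, $U$, $Y$ and the stated tolerances. They never depend on the observables or the model. We write $a\asymp b$ when $cb\le a\le Cb$.

A model is *closed* if $X=Y$, $\Psi=g$ and $B=I$. Then $L$ is the population version of the training loss in [1]. For a closed whitened model, the gain is a parametric analogue of the VAMP scores of Wu and Noé [11].

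### 2.3. A rank condition

The sensitivity of the next state $y$ to the $i$th parameter is the vector field
$$Z_i(y,u)=(\partial_{u_i}f)(f_u^{-1}(y),u).$$
For $z=(y,\eta)\in\mathbb R^{2n}$, set $H_i(z,u)=\eta\cdot Z_i(y,u)$. Given $\mathbf u=(u^1,\dots,u^k)\in U^k$, let $J(z,\mathbf u)$ be the $kp\times2n$ matrix with rows
$$\nabla_zH_i(z,u^j)=\big(\eta^TD_yZ_i(y,u^j),\ Z_i(y,u^j)^T\big),\qquad i\le p,\ j\le k.$$

**Condition (R).** One of the following holds.

- **(a)** With $k=\lfloor n/p\rfloor+1$: for every $z\in Y\times S^{n-1}$, the matrix $J(z,\mathbf u)$ has full rank for almost every $\mathbf u\in U^k$.
- **(b)** The number $k=n/p$ is an integer, and for every $y\in Y$ the $n$ vectors $Z_i(y,u^j)$ are linearly independent for almost every $\mathbf u\in U^k$.

In case (a), the full rank is $\min(kp,2n)=kr>n$. In case (b), $kr=n$.

If $f$ is real analytic, the relevant minors are analytic in $\mathbf u$. It then suffices to find one suitable $\mathbf u$ for each $z$.

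**Proposition 2.1.** *Among real-analytic families as in Section 2.1, those satisfying (R)(a) form an open and dense set for the topology of $C^2$ convergence on compact sets.*

The proof is in Appendix A.

## 3. Width of finite-dimensional approximations

### 3.1. A lower bound for every dictionary

Our main estimate limits the gain in terms of the width alone. It is proved in Appendix B.

**Theorem 3.1.** *Assume (R). For every $\theta>0$ there is $C_\theta$ such that, for every $X$, every $g\in L^2(Y)^N$ and every model of width $M$,*
$$L_0-L\le\theta\operatorname{tr}\Gamma+C_\theta\|\Gamma\|\,M^{n/r}. \tag{3.1}$$
*For a polynomial model of degree $q$, the same bound holds with $(q+1)^n$ in place of $M^{n/r}$.*

Here $\|\Gamma\|$ is the operator norm. Thus a gain of at least $\varepsilon\operatorname{tr}\Gamma$ requires
$$M\ge c_\varepsilon\left(\frac{\operatorname{tr}\Gamma}{\|\Gamma\|}\right)^{r/n}.$$
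The ratio is the effective number of observables, and it equals $N$ after whitening. Some dependence on normalization is unavoidable, because a change of basis can make a residual small without improving the subspace [10].

### 3.2. Learned and polynomial features

Take $X=\mathbb R^n$ and $0<\varepsilon<1$. Let $W(N,\varepsilon)$ be the least width with which $L\le\varepsilon L_0$ can be achieved for *some* whitened $g\in L^2(Y)^N$. Define $W_{\rm poly}(N,\varepsilon)$ in the same way for polynomial models. In both definitions, the learner may choose the easiest observables and any finite dictionary.

**Theorem 3.2.** *Assume (R), and let $Y$ have nonempty interior.*

*(i) For each fixed $\varepsilon\in(0,1)$,*
$$W(N,\varepsilon)\asymp N^{\min(p,2n)/n},\qquad W_{\rm poly}(N,\varepsilon)\asymp N^{p/n}.$$
*The upper bounds are attained with continuous $K$, with $g=B\Psi$, and with $N_\psi\le CN$.*

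*(ii) A closed model with a whitened dictionary of size $N$ and gain at least $\varepsilon N$ has width at least $c_\varepsilon N^{r/n}$. Conversely, suppose $f_u(\operatorname{int}Y)$ meets $\operatorname{int}Y$ for some $u$. Then there is $\varepsilon_0>0$ such that, for all large $N$, some closed whitened model of size $N$ has gain at least $\varepsilon_0N$ and width at most $CN^{r/n}$.*

The proof is in Appendix C. For $p\le2n$, learning the features therefore improves the optimal width by at most a constant factor. For $p>2n$, it saves a factor of order $N^{p/n-2}$.

Some nondegeneracy is necessary. Let $n=2$, $p=1$, $f_u(x)=(x_1+u,x_2)$ and $Y=[0,1]^2$. For orthonormal $\gamma_i$, the observables $\mathbf 1_{[0,1]}(y_1)\gamma_i(y_2)$ all depend on $u$ through the same factor. Hence $W(N,\varepsilon)$ is bounded in $N$.

The closest results outside Koopman theory are lower bounds on Kolmogorov widths for transport and wave problems [12, 13], and the time–bandwidth theorem of Landau and Pollak [14]. These concern a prescribed profile or class of signals, whereas here the signals are optimized together with the features.

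Our proof uses Hörmander's $L^2$ argument for oscillatory integrals [15]. It also splits an operator into a small part and a Hilbert–Schmidt part, as in Cwikel [16]. When $p<n$, a single application of the oscillatory estimate does not control high frequencies. We overcome this by taking a power of the operator, which alternates forward and backward maps and produces $kp$ independent directions. Such alternating compositions are familiar from Christ's work on averaging operators [17].

### 3.3. Multi-step prediction

The bound also applies to a single observable predicted over $t\ge2$ steps, with no normalization of the dictionary. Suppose $X=Y$ and $f_u(Y)\subset Y$ for all $u$. For scalar $g\in L^2(Y)$ and $w=(u^1,\dots,u^{t-1})$, put
$$g_w=(g\circ f_{u^{t-1}}\circ\cdots\circ f_{u^1})|_Y,\qquad
\Gamma_t\phi=\int_{U^{t-1}}\langle\phi,g_w\rangle g_w\,dw .$$
Let $L^{(t)}$ be the squared error of the prediction $BK(u^{t-1})\cdots K(u^0)\Psi(x)$, integrated over $Y\times U^t$. Let $L_0^{(t)}$ be the corresponding error of the zero predictor.

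**Corollary 3.3.** *Under these assumptions and (R), every model of width $M$ satisfies*
$$L^{(t)}_0-L^{(t)}\le\theta\operatorname{tr}\Gamma_t+C_\theta\|\Gamma_t\|\,M^{n/r},$$
*with $C_\theta$ independent of $t$ and $g$.*

The role of $N$ is now played by the effective dimension of the possible futures of $g$. The proof is at the end of Appendix B.

### 3.4. Width and the controllability rank test

The controllability test in [1] uses a matrix $\mathsf C$ whose columns are flattened samples of $(K(u)-I)/\Delta t$. It asks for rank $N_\psi^2$, and hence for a width of that order.

Once the samples span this family, $K$ has a representation of width at most $\operatorname{rank}\mathsf C+1$. Under (R), a closed whitened model with gain at least $\varepsilon N_\psi$ therefore satisfies
$$\operatorname{rank}\mathsf C\ge c_\varepsilon N_\psi^{r/n}-1.$$
For $p\ge2n$, accuracy alone forces a constant fraction of the rank that the test demands.

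## 4. The parametric Duffing oscillator

The first benchmark in [1] is
$$\dot x_1=x_2,\qquad \dot x_2=-u_1x_2-u_2x_1-u_3x_1^3, \tag{4.1}$$
with $(u_1,u_2,u_3)\in[0,1]\times[-2,2]\times[0,2]$. Let $f_u$ be its time-$\tau$ map.

**Proposition 4.1.** *Fix $\tau>0$ and a compact set $Y\subset\mathbb R^2\setminus\{0\}$ with nonempty interior. In each case below, (R) holds on every box of the varying parameters. For fixed $\varepsilon\in(0,1)$, the optimal width has the stated order.*

| Varying parameters | Restriction | Order of $W(N,\varepsilon)$ |
|---|---|---|
| $u_2$ | $u_1=u_3=0$ | $N^{1/2}$ |
| $u_1,u_2$ | $u_3=0$ | $N$ |
| $u_1,u_2,u_3$ | $u_3\ge0$ | $N^{3/2}$ |

*If $Y$ contains the origin, (3.1) remains valid in these cases for whitened $g$ satisfying $|g(y)|^2\le AN$ almost everywhere, with $C_\theta$ also depending on $A$.*

The proof is in Appendix D. The generator of (4.1) is affine in $u$, so four features describe it exactly. After sampling at any fixed $\tau>0$, the required number grows like $N^{3/2}$.

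## 5. Conclusion

For smooth invertible systems satisfying (R), the optimal width for $N$ whitened observables at fixed relative mean-square error has order $N^{\min(p,2n)/n}$. The width is sublinear in $N$ for $p<n$, superlinear for $p>n$, and quadratic for $p\ge2n$.

These results concern population losses and the dimension of the span of $K(u)$. They do not bound the number of weights in a structured implementation. We have not estimated the constants, which may matter at the small dictionary sizes used in [1]. Their dependence on the tolerance and the sampling time remains to be determined.

## Appendix A. Proof of Proposition 2.1

For analytic $f$, condition (a) says that each $z\in Y\times S^{n-1}$ has a tuple at which $J$ has full rank. On this compact set, $J$ depends continuously on $f$ in the stated topology. This proves openness.

For density, choose $2n$ tuples in $U^k$ whose $2nk$ entries are distinct, and call these entries nodes. For each node $v$ and each $i\le p$, Hermite interpolation gives a polynomial $\pi_{v,i}$ that vanishes at all nodes, has gradient $e_i$ at $v$, and has zero gradient at the other nodes. Put
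$$G_u(y)=y+e^{-|y|^2}\sum_{v,i}\pi_{v,i}(u)(A_{v,i}y+b_{v,i}),\qquad \tilde f_u=G_u\circ f_u.$$
For small coefficients $(A_{v,i},b_{v,i})$, this is an analytic family of diffeomorphisms close to $f$. At a node, $G_v$ is the identity, so
$$\tilde Z_i(y,v)=Z_i(y,v)+e^{-|y|^2}(A_{v,i}y+b_{v,i}).$$

The value and derivative of the last term at a given $y$ can be prescribed freely. Since $\eta\neq0$, the map from the coefficients to the $2n$ matrices $\tilde J(z,\mathbf u)$ is affine and onto for each $z\in\mathbb R^n\times S^{n-1}$.

The set on which all $2n$ matrices are rank deficient is a finite union of submanifolds of codimension at least $2n$. The same is therefore true of its preimage in the space of pairs ($z$, coefficients). Since $z$ has only $2n-1$ dimensions, this preimage projects to a null set of coefficients. Every small choice outside that null set satisfies (a). ∎

## Appendix B. Proof of Theorem 3.1

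Rescale $U$ to $[0,1]^p$ and work with complex $L^2$ spaces. Let $Q$ be the orthogonal projection of $L^2(U)$ onto the span of the features.

Choose $\chi\in C_c^\infty(\mathbb R^n)$, real valued and equal to $1$ on the compact set $\bigcup_uf_u^{-1}(Y)$. The operators
$$T_u\phi=\chi\cdot(\phi\circ f_u)$$
on $L^2(\mathbb R^n)$ have norms bounded by some $\beta\ge1$. Put $(T\phi)(x,u)=T_u\phi(x)$ and $E=T^*QT$, where $Q$ acts in the variable $u$. Then $0\le E\le\beta^2I$, and
$$\langle E\phi,\phi\rangle=\int_{\mathbb R^n}\big\|Q[\phi(f(x,\cdot))]\big\|_{L^2(U)}^2\,dx\qquad(\phi\in L^2(Y)). \tag{B.1}$$

The theorem will follow from a counting estimate.

**Lemma B.1.** *Assume (R) and let $\theta>0$. If $\phi_1,\dots,\phi_m\in L^2(Y)$ are orthonormal and $\langle E\phi_i,\phi_i\rangle\ge\theta$ for all $i$, then $m\le C_\theta M^{n/r}$. For a polynomial model of degree $q$, we have $m\le C_\theta(q+1)^n$.*

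*Proof.* We choose constants $\gamma,\kappa,\delta$ in that order, independently of $Q$. A frequency threshold $\Lambda\ge1$ is chosen last.

**Step 1: A uniform version of (R).** In case (a), define
$$\Delta(z,\mathbf u)=\max_S\min_{|\xi|=1}|\xi^TJ_S(z,\mathbf u)|,$$
where $S$ runs over the sets of $kr$ rows. In case (b), let $\Delta$ be the least singular value of the matrix formed by the last $n$ columns of $J$. In both cases $\Delta$ is continuous, and $\Delta(z,\cdot)>0$ almost everywhere.

Put $\gamma=\theta^k/(2\cdot3^{n/2}\beta^{2k})$. There is $\kappa>0$ such that
$$\big|\{\mathbf u:\Delta(z,\mathbf u)<\kappa\}\big|\le\gamma^2\qquad\text{for all }z\in Y\times S^{n-1}. \tag{B.2}$$
Otherwise there would be points $z_j\to z$ for which the sets $\{\Delta(z_j,\cdot)<1/j\}$ have measure greater than $\gamma^2$. The tuples lying in infinitely many of these sets form a set of measure at least $\gamma^2$. On it $\Delta(z,\cdot)=0$, a contradiction.

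**Step 2: Localization in the parameter.** Let $1/\delta$ be an integer, and divide $U$ into cubes $U_\alpha$ of side $\delta$. Let $Q_\alpha$ project onto the span of the functions $\mathbf 1_{U_\alpha}h_j$, and put $E_\alpha=T^*Q_\alpha T$. Since $Q\le\sum_\alpha Q_\alpha\le I$,
$$E\le\tilde E:=\sum_\alpha E_\alpha\le\beta^2I,\qquad \|E_\alpha\|\le\beta^2\delta^p.$$
The integral kernel $e_\alpha$ of $Q_\alpha$ satisfies $\|e_\alpha\|_2^2=\operatorname{rank}Q_\alpha\le M$, and
$$E_\alpha=\iint e_\alpha(v,u)\,T_v^*T_u\,du\,dv.$$
A change of variables gives
$$T_v^*T_u\phi(y)=\chi(f_v^{-1}y)^2\,|\det Df_v^{-1}(y)|\;\phi(f_uf_v^{-1}y).$$

For $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$, write $U_{\boldsymbol\alpha}=\prod_jU_{\alpha_j}$ and $E_{\boldsymbol\alpha}=E_{\alpha_1}\cdots E_{\alpha_k}$. Then $\tilde E^k=\sum_{\boldsymbol\alpha}E_{\boldsymbol\alpha}$, and
$$E_{\boldsymbol\alpha}\phi(y)=\iint_{U_{\boldsymbol\alpha}^2}e_{\boldsymbol\alpha}(\mathbf v,\mathbf u)\,w(y,\mathbf u,\mathbf v)\,\phi(F(y,\mathbf u,\mathbf v))\,d\mathbf u\,d\mathbf v. \tag{B.3}$$
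Here $e_{\boldsymbol\alpha}$ is the product of the $k$ kernels, so $\|e_{\boldsymbol\alpha}\|_2^2\le M^k$. The weight $w$ is smooth, does not depend on $Q$ or $\delta$, and vanishes for $y$ outside the compact set $Y_1=f(\operatorname{supp}\chi\times U)$. The map $F$ is
$$F(\cdot,\mathbf u,\mathbf v)=f_{u^k}f_{v^k}^{-1}\circ\cdots\circ f_{u^1}f_{v^1}^{-1}.$$

Set $\Phi(z,\mathbf u,\mathbf v)=\eta\cdot F(y,\mathbf u,\mathbf v)$. At $\mathbf u=\mathbf v$, every factor $f_{u^j}f_{v^j}^{-1}$ is the identity. Hence
$$F(y,\mathbf v,\mathbf v)=y,\qquad \partial_{\mathbf u}\partial_z\Phi(z,\mathbf v,\mathbf v)=J(z,\mathbf v). \tag{B.4}$$

**Step 3: Localization in state and frequency.** Partition $Y$ into its nonempty intersections $Y_a$ with half-open grid cubes of side $\delta$. Choose smooth $0\le\chi_a\le1$, equal to $1$ on the corresponding cube and supported in the interior of its concentric triple. At most $3^n$ of these supports contain any point.

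Partition $\mathbb R^n\setminus\{0\}$ into finitely many Borel cones $\Omega_b$ whose sections on $S^{n-1}$ have diameter at most $\delta$. Let $\Pi_b$ and $\Pi_{\rm low}$ be the Fourier projections onto $\Omega_b\cap\{|\eta|\ge\Lambda\}$ and $\{|\eta|<\Lambda\}$. Define
$$A_{ab}=\chi_a\Pi_b\mathbf 1_{Y_a},\qquad A_{\rm low}=\sum_a\chi_a\Pi_{\rm low}\mathbf 1_{Y_a}.$$
Then
$$A_{\rm low}+\sum_{a,b}A_{ab}=\mathbf 1_Y,\qquad \|A_{\rm low}\|_{\rm HS}^2\le C\Lambda^n, \tag{B.5}$$
where HS denotes the Hilbert–Schmidt norm. For any set $\mathcal B$ of pairs $(a,b)$, bounded overlap and orthogonality of the $\Pi_b$ give
$$\Big\|\sum_{\mathcal B}A_{ab}\phi\Big\|^2\le3^n\sum_{\mathcal B}\|\Pi_b\mathbf 1_{Y_a}\phi\|^2,\qquad
\sum_{a,b}\|\Pi_b\mathbf 1_{Y_a}\phi\|^2\le\|\phi\|^2. \tag{B.6}$$

Call $(\boldsymbol\alpha,a,b)$ *good* if $\Delta\ge\kappa$ at some point of $Y_a\times(\Omega_b\cap S^{n-1})\times U_{\boldsymbol\alpha}$, and *bad* otherwise. By (B.2), for fixed $(a,b)$ the bad cubes $U_{\boldsymbol\alpha}$ have total measure at most $\gamma^2$.

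Let $R=\sum_{\rm bad}E_{\boldsymbol\alpha}A_{ab}$. The weights $\delta^{kp}$ sum to one over $\boldsymbol\alpha$, so Cauchy–Schwarz and (B.6) yield
$$
\begin{aligned}
\|R\phi\|&\le\beta^{2k}\sum_{\boldsymbol\alpha}\delta^{kp}\Big\|\sum_{(a,b):\,(\boldsymbol\alpha,a,b)\text{ bad}}A_{ab}\phi\Big\|\\
&\le\beta^{2k}\Big(3^n\gamma^2\sum_{a,b}\|\Pi_b\mathbf 1_{Y_a}\phi\|^2\Big)^{1/2}
\le\frac{\theta^k}{2}\|\phi\|.
\end{aligned}\tag{B.7}
$$

**Step 4: The good terms.** Fix a good triple, and a point $(y_0,\eta_0,\mathbf u_0)$ in it with $\Delta\ge\kappa$. Write $\mathbf u=(\mathbf u',\mathbf u'')$. In case (a), $\mathbf u'$ consists of the $kr$ coordinates belonging to a maximizing row set at that point. In case (b), $\mathbf u'=\mathbf u$.

Fix $\mathbf u''$ and $\mathbf v$ within their cubes. For a square-integrable function $h$ on the cube of $\mathbf u'$, define
$$V_h\phi(y)=\int h(\mathbf u')\,w(y,\mathbf u,\mathbf v)\,(A_{ab}\phi)(F(y,\mathbf u,\mathbf v))\,d\mathbf u'.$$
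We claim that, if $\delta$ is small enough,
$$\|V_h\|_{\rm HS}^2\le C\Lambda^{n-kr}\|h\|_2^2, \tag{B.8}$$
uniformly in $\mathbf u''$ and $\mathbf v$. The proof applies to any fixed smooth weight $w$ that vanishes for $y\notin Y_1$.

Fourier inversion and Plancherel's theorem give
$$\|V_h\|_{\rm HS}^2\le\iint_{\eta\in\Omega_b,\ |\eta|\ge\Lambda}|\mathcal I(y,\eta)|^2\,dy\,d\eta,\qquad
\mathcal I(y,\eta)=\int h(\mathbf u')\,\mu\,e^{i\eta\cdot F}\,d\mathbf u',$$
where $\mu=w\cdot\chi_a(F)$.

By (B.4), $|F-y|\le C\delta$ for $y\in Y_1$ and $\mathbf u,\mathbf v\in U_{\boldsymbol\alpha}$. Thus $\mu$ vanishes unless $|y-y_0|\le C_1\delta$, with $C_1$ independent of $\delta$. By (B.4) and uniform continuity, we may now fix $\delta$ so small that
$$\|\partial_{\mathbf u}\partial_z\Phi(y,\omega,\mathbf u,\mathbf v)-J(y_0,\eta_0,\mathbf u_0)\|\le\kappa/2 \tag{B.9}$$
whenever $|y-y_0|\le C_1\delta$, $|\omega-\eta_0|\le2\delta$ and $\mathbf u,\mathbf v\in U_{\boldsymbol\alpha}$. One choice works for all good triples.

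*Case (b).* Integrating (B.9) along segments shows that, for these $y$, the map $\mathbf u\mapsto F(y,\mathbf u,\mathbf v)$ is injective on $U_{\boldsymbol\alpha}$. Its Jacobian determinant has modulus at least $(\kappa/2)^n$. A change of variables and Plancherel's theorem give $\int|\mathcal I(y,\eta)|^2d\eta\le C\|h\|_2^2$. Integrating over the bounded range of $y$ proves (B.8), since $kr=n$.

*Case (a).* Choose a smooth $\zeta\ge0$ that equals $1$ on $\Omega_b\cap\{1\le|\eta|\le2\}$ and is supported where
$$1/2\le|\eta|\le3,\qquad \big|\eta/|\eta|-\eta_0\big|\le2\delta.$$
For $\mathbf s=(\mathbf s',\mathbf u'')\in U_{\boldsymbol\alpha}$, set
$$\varphi(z)=\Phi(z,\mathbf u,\mathbf v)-\Phi(z,\mathbf s,\mathbf v).$$
On the supports under consideration, every $z$-derivative of $\varphi$ is $O(|\mathbf u'-\mathbf s'|)$.

For unit $\eta$, integrating (B.9) along a segment gives $|\nabla_z\varphi|\ge\frac\kappa2|\mathbf u'-\mathbf s'|$. Rescaling $\eta$ rescales $\nabla_y\varphi$ and leaves $\nabla_\eta\varphi$ unchanged. Therefore $|\nabla_z\varphi|\ge\frac\kappa4|\mathbf u'-\mathbf s'|$ throughout the supports.

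Integrating by parts $kr+1$ times in $z$, we obtain, for $\lambda\ge1$,
$$\left|\iint\zeta(\eta)\,\mu(y,\mathbf u,\mathbf v)\overline{\mu(y,\mathbf s,\mathbf v)}\,e^{i\lambda\varphi(y,\eta)}\,dy\,d\eta\right|
\le C(1+\lambda|\mathbf u'-\mathbf s'|)^{-kr-1}.$$
The right side has integral $O(\lambda^{-kr})$ in either variable. Expanding the square and applying Schur's test gives
$$\iint\zeta(\eta)|\mathcal I(y,\lambda\eta)|^2\,dy\,d\eta\le C\lambda^{-kr}\|h\|_2^2.$$
The shell $\lambda\le|\eta|<2\lambda$ thus contributes at most $C\lambda^{n-kr}\|h\|_2^2$. Since $kr>n$, summation over $\lambda=2^j\Lambda$, $j\ge0$, proves (B.8).

Now apply (B.8) inside (B.3), with $h$ equal to the slice of $e_{\boldsymbol\alpha}$ at $(\mathbf u'',\mathbf v)$. Minkowski's inequality and Cauchy–Schwarz in these variables give
$$\|E_{\boldsymbol\alpha}A_{ab}\|_{\rm HS}^2\le CM^k\Lambda^{n-kr}\qquad\text{for every good triple}. \tag{B.10}$$

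**Step 5: Counting.** We have $\tilde E^k\mathbf 1_Y=G+R$, where
$$G=\tilde E^kA_{\rm low}+\sum_{\rm good}E_{\boldsymbol\alpha}A_{ab}.$$
The number of triples is independent of $Q$ and $\Lambda$. By (B.5) and (B.10),
$$\|G\|_{\rm HS}^2\le C(\Lambda^n+M^k\Lambda^{n-kr}).$$

Jensen's inequality for the spectral measure of $\tilde E$ gives
$$\langle\tilde E^k\phi_i,\phi_i\rangle\ge\langle\tilde E\phi_i,\phi_i\rangle^k\ge\theta^k.$$
Together with (B.7), this implies $\|G\phi_i\|\ge\theta^k/2$ for each $i$. Consequently,
$$m\le4\theta^{-2k}\|G\|_{\rm HS}^2\le C_\theta(\Lambda^n+M^k\Lambda^{n-kr}).$$
Taking $\Lambda=M^{1/r}$ proves the first assertion.

**Step 6: Polynomial features.** If $p\le2n$, the second assertion follows from $M\le(q+1)^p$. Suppose $p>2n$, so that $k=1$ and $r=2n$.

For a good triple, use the splitting $u=(u',u'')$ of Step 4. Let $Q'$ project onto the polynomials of degree at most $q$ on the cube of $u'$, and let $h'_j$ be an orthonormal basis of its range. This basis has at most $(q+1)^{2n}$ elements. On $L^2(U_\alpha)$ we have $Q_\alpha\le Q'\otimes I$, so
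$$\|E_\alpha A_{ab}\|_{\rm HS}^2\le\beta^2\|Q_\alpha TA_{ab}\|_{\rm HS}^2
\le\beta^2\int\sum_j\Big\|\int h'_j(u')\,T_uA_{ab}\,du'\Big\|_{\rm HS}^2du''.$$

Fix $v\in U_\alpha$. The unitary change of variables $x=f_v^{-1}(y)$ turns each inner operator into $V_{h'_j}$, with weight $\chi(f_v^{-1}y)|\det Df_v^{-1}(y)|^{1/2}$. By (B.8), the right side is at most $C(q+1)^{2n}\Lambda^{-n}$. Repeating Step 5 with this bound and $\Lambda=q+1$ gives $m\le C_\theta(q+1)^n$. ∎

**Proof of Theorem 3.1.** Let $E_Y$ be the compression of $E$ to $L^2(Y)$, and let $P$ be its spectral projection for $[\theta,\infty)$. Lemma B.1 gives $\operatorname{rank}P\le C_\theta M^{n/r}$. Since $E_Y\le\theta I+\beta^2P$, every positive trace-class operator $\mathcal G$ on $L^2(Y)$ satisfies
$$\operatorname{tr}(\mathcal GE_Y)\le\theta\operatorname{tr}\mathcal G+C_\theta\|\mathcal G\|M^{n/r}. \tag{B.11}$$

For fixed $x$, each component of $BK(\cdot)\Psi(x)$ lies in the range of $Q$. Pythagoras' theorem and (B.1) therefore give
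$$L_0-L\le\sum_i\langle Eg_i,g_i\rangle. \tag{B.12}$$
Apply (B.11) to $\mathcal G=\sum_i\langle\cdot,g_i\rangle g_i$, which has the same nonzero eigenvalues as $\Gamma$. For polynomial models, use the second bound of Lemma B.1 instead. ∎

**Proof of Corollary 3.3.** Fix $w=(u^1,\dots,u^{t-1})$. The true value is $g_w(f(x,u^0))$, and the prediction lies in the range of $Q$ as a function of $u^0$. The gain for this $w$ is thus at most $\langle Eg_w,g_w\rangle$. Integrate over $w$ and apply (B.11) with $\mathcal G=\Gamma_t$. ∎

## Appendix C. Proof of Theorem 3.2

**Step 1: Lower bounds.** In (i), the condition $L\le\varepsilon L_0$ and (2.1) give a gain of at least $c(1-\varepsilon)N$. Theorem 3.1 with $\theta=c(1-\varepsilon)/2$ then yields $M\ge c_\varepsilon N^{r/n}$.

For polynomial models it yields $q+1\ge c_\varepsilon N^{1/n}$, and $\binom{p+q}{p}\ge(q+1)^p/p!$. For the lower bound in (ii), take $\theta=\varepsilon/2$.

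**Step 2: Two estimates.** We use indicator dictionaries, as in Ulam's method. Let $g_i=\ell^{-n/2}\mathbf 1_{D_i}$, where the $D_i\subset Y$ are distinct grid cubes of side $\ell\le1$. Let $1/s$ be a positive integer, and let $P_s$ project onto the functions that are constant on the cubes of the refined grid of side $s\ell$. Then
$$\|g_i\circ f_u-g_i\circ f_v\|^2\le Cs\quad(|u-v|\le s\ell),\qquad
\|(I-P_s)(g_i\circ f_u)\|^2\le Cs. \tag{C.1}$$
Indeed, both functions are bounded by $\ell^{-n/2}$. Both vanish unless $f_u(x)$ is within $Cs\ell$ of $\partial D_i$, and this set of $x$ has measure at most $Cs\ell^n$. The constants here are independent of $s$ and $\ell$.

We also use Jackson's theorem [18]. For each $d\ge1$ there is a linear operator $\mathcal J_d$ taking continuous functions on a box to polynomials of degree at most $d$ in each variable. Its uniform error is at most a constant times the modulus of continuity at $1/d$. The estimate holds with the same constant for Hilbert-space-valued functions, since it comes from averaging against Jackson's positive kernel. We take $d=\lceil1/(s\ell)\rceil$.

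**Step 3: Upper bounds in (i).** Choose $\ell=c_0N^{-1/n}$, with $c_0$ small enough that $Y$ contains $N$ grid cubes. Let $\Psi$ consist of the normalized indicators of the refined cubes meeting $Y\cup\bigcup_uf_u^{-1}(Y)$. Then $g=B\Psi$ and $N_\psi\le Cs^{-n}N$.

The Galerkin matrix $K_*(u)_{ij}=\langle\psi_i\circ f_u,\psi_j\rangle$ is continuous in $u$ and satisfies $BK_*(u)\Psi=P_s(g\circ f_u)$. For $K=\mathcal J_dK_*$, Jackson's theorem and (C.1) give $L\le CsN$. By (2.1), this is at most $\varepsilon L_0$ for a sufficiently small $s$ independent of $N$.

The matrix $K$ has total degree at most $pd$, so its polynomial width is at most $C_\varepsilon N^{p/n}$. Using its entries as features instead gives width at most $N_\psi^2\le C_\varepsilon N^2$. Both upper bounds follow.

**Step 4: Upper bound in (ii).** Take $\ell=(|Y|/N)^{1/n}$, and let $\Psi=g$ consist of the normalized indicators of all grid cubes contained in $Y$. For large $N$, their number lies between $cN$ and $N$. With $K_*$ the Galerkin matrix of this dictionary, expansion of the loss gives
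$$L_0-L=\int_U\big(\|K_*(u)\|_F^2-\|K(u)-K_*(u)\|_F^2\big)\,du, \tag{C.2}$$
where $\|\cdot\|_F$ is the Frobenius norm.

By hypothesis, there are a ball $O\subset Y$ and a set $U_0\subset U$ of positive measure such that all $f_u^{-1}(O)$, $u\in U_0$, lie in one compact subset of $\operatorname{int}Y$. Let $D_i\subset O$ and $u\in U_0$. For small $\ell$, the set $f_u^{-1}(D_i)$ has volume at least $c\ell^n$ and is covered by a bounded number of dictionary cubes. Hence row $i$ of $K_*(u)$ has an entry bounded below by a positive constant.

There are at least $cN$ such rows, so $\int\|K_*\|_F^2\,du\ge c_1N$. For $K=\mathcal J_dK_*$, Bessel's inequality, (C.1) and Jackson's theorem give $\|K-K_*\|_F^2\le CsN$. A small fixed $s$ therefore makes (C.2) at least $c_1N/2$.

Complete the dictionary to $N$ orthonormal functions, and extend $K$ by zero rows and columns. The gain is unchanged. As in Step 3, the width is at most $C\min(N^{p/n},N^2)$. ∎

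## Appendix D. Proof of Proposition 4.1

For $u_3\ge0$, the function $\mathcal E=\frac12|x|^2+\frac14u_3x_1^4$ satisfies $|\dot{\mathcal E}|\le C\mathcal E$. The flow $\varphi_u^s$ is therefore complete, and it is analytic in the state and parameters.

It suffices to find, for each $z$, a nonzero minor at some admissible parameter values, which need not lie in $U$. A minor that is nonzero at $u_3=0$ is also nonzero nearby, so it cannot vanish identically on the half-space $u_3>0$.

Put $x(s)=\varphi_u^{-s}(y)$ and $\xi(s)=D\varphi_u^s(x(s))^T\eta$. Variation of constants gives
$$(H_1,H_2,H_3)=-\int_0^\tau\xi_2(s)\big(x_2(s),\,x_1(s),\,x_1(s)^3\big)\,ds.$$

**Step 1: Complete rotations.** Take $u=(0,\omega^2,0)$ with $\omega\tau$ a positive multiple of $2\pi$. Then
$$x_1=y_1\cos\omega s-\frac{y_2}{\omega}\sin\omega s,\qquad
x_2=\omega y_1\sin\omega s+y_2\cos\omega s,\qquad
\xi_2=\frac{\eta_1}{\omega}\sin\omega s+\eta_2\cos\omega s.$$
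Integration gives $(H_1,H_2,H_3)=-\frac\tau2\big(I_1,I_2,\frac34\rho I_2\big)$, where
$$I_1=\eta\cdot y,\qquad I_2=\eta_2y_1-\omega^{-2}\eta_1y_2,\qquad \rho=y_1^2+\omega^{-2}y_2^2.$$
The vectors $\nabla_\eta I_1$ and $\nabla_\eta I_2$ have determinant $\rho>0$. Thus $Z_1$ and $Z_2$ are independent, which proves (R)(b) in the two-parameter case.

The differential $d\rho$ is nonzero and has no $\eta$-component. Since $d(\rho I_2)=\rho\,dI_2+I_2\,d\rho$, the three differentials $dH_i$ are independent whenever $I_2\ne0$.

If $I_2$ vanishes for two different values of $\omega$, then $\eta_2y_1=\eta_1y_2=0$. As $y$ and $\eta$ are nonzero, only the cases $y_2=\eta_2=0$ and $y_1=\eta_1=0$ remain.

**Step 2: Free motion.** At $u=0$,
$$-(H_1,H_2,H_3)=\int_0^\tau(s\eta_1+\eta_2)\big(y_2,\ y_1-sy_2,\ (y_1-sy_2)^3\big)\,ds.$$
Differentiation gives
$$\left|\det\frac{\partial(H_1,H_2,H_3)}{\partial(y_1,y_2,\eta_1)}\right|=\frac{\tau^6}{4}\eta_1^2|y_1|^3\qquad\text{if }y_2=\eta_2=0,$$
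$$\left|\det\frac{\partial(H_1,H_2,H_3)}{\partial(y_1,y_2,\eta_2)}\right|=\frac{\tau^6}{2}\eta_2^2|y_2|^3\qquad\text{if }y_1=\eta_1=0.$$
Both are nonzero. This proves (R)(a) in the three-parameter case.

**Step 3: One parameter.** At the rotations of Step 1, $Z_2$ is a nonzero multiple of $(-\omega^{-2}y_2,y_1)$. If $y_1y_2\ne0$, two values of $\omega$ give independent vectors.

If $y$ lies on a coordinate axis, this vector has exactly one nonzero component. On the other hand,
$$Z_2(y,0)=-\int_0^\tau(s,1)(y_1-sy_2)\,ds$$
has two nonzero components, so the two vectors are independent. Hence (R)(b) holds with $k=2$. Theorem 3.2 now gives the table.

**Step 4: Including the origin.** Split $g=g'+g''$, where $g''=\mathbf 1_{\{|y|<\sigma\}}g$. The Gram matrix of $g'$ is at most $I$, and $\sum_i\|g_i''\|^2\le A\pi\sigma^2N$.

The quadratic form (B.1) is nonnegative and does not depend on the cutoff $\chi$. Inequality (B.12) does not use (R). Combining it with (B.11) on the compact set $Y\cap\{|y|\ge\sigma\}$, at tolerance $\theta/4$, gives
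$$L_0-L\le2\Big(\frac\theta4N+C_{\theta,\sigma}M^{n/r}\Big)+2\beta^2A\pi\sigma^2N.$$
Here $\beta$ is the bound associated with $Y$ and is independent of $\sigma$. Choosing $\sigma$ with $2\beta^2A\pi\sigma^2\le\theta/2$ proves (3.1). ∎
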